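# Acceleration Does Not Come from Search! Lower Bounds When the Oracle Can Only Minimize Over a Few Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lobanov, Gasnikov and Krasnov proposed to optimize with an Order Oracle by spending all comparisons on exact coordinate searches and adding momentum. We show that this approach has an inherent limit. Split the variables into $n$ blocks of polylogarithmic size in the condition number $\kappa$, so that a block search, like a line search, costs polylogarithmically many comparisons. We prove that *every* randomized algorithm that sees only the outcomes of such searches needs $n\kappa/\mathrm{polylog}\,\kappa$ of them to reduce the error by a constant factor. Plain random block minimization is therefore optimal up to logarithms. With two blocks the bound is $\exp(d^{\Omega(1)})$ in dimension $d$, although polynomially many unrestricted comparisons solve the same problems. For single-coordinate searches we prove a $\kappa^{1-o(1)}$ lower bound for randomized momentum schemes and for linear-span methods. We also show that the accelerated rate reported for OrderACDM fails on a quadratic in two variables.

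## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is smooth and strongly convex with condition number $\kappa$. Lobanov, Gasnikov and Krasnov [1] study (1) with the *Order Oracle*, which in the absence of noise returns $\operatorname{sign}[f(x)-f(y)]$.

Their design rests on one observation. Comparisons suffice to minimize $f$ along a coordinate, and this minimizer can replace the gradient step of a coordinate method. The outer method then sees only the following oracle. Write $x=(x^{(1)},\dots,x^{(n)})$ with $x^{(i)}\in\mathbb R^k$ and $d=nk$. The **Search Oracle** returns
$$P_i(x)=\arg\min\{f(z):\ z^{(j)}=x^{(j)}\text{ for all }j\ne i\}.\tag{2}$$

The case $k=1$ is the line search of [1]. For $k=\mathrm{polylog}\,\kappa$, computing (2) to polynomial accuracy still takes only $\mathrm{polylog}\,\kappa$ comparisons [2, 3]. The two cases thus have the same cost in $\tilde O$ notation.

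The central claim of [1] is that searches reach the accelerated complexity $\tilde O(d\sqrt\kappa)$. This complexity has since been obtained by using comparisons in other ways [3, 4]. We ask whether searches can deliver it.

**Table 1.** Oracle calls needed to reduce the error by a constant factor.

| Reference | Oracle | Methods | Calls |
|---|---|---|---|
| [1], OrderRCD | Search, $k=1$ | one method | $O(d\kappa)$ |
| [1], OrderACDM | Search, $k=1$ | one method | $O(d\sqrt\kappa)$, refuted by Proposition 3.1 |
| [4] | Order | one method | $O(d\sqrt\kappa)$ |
| [2, 3] | Order | one method | $d^2\,\mathrm{polylog}(d\kappa)$ |
| Theorem 4.1 | Search, $k=\mathrm{polylog}\,\kappa$ | **all** | $\tilde\Omega(d\kappa)$ |
| Theorem 5.2(a) | Search, $k=1$ | momentum schemes | at least $\kappa^{1-o(1)}$ |
| Theorem 5.2(b) | Search, $k=1$ | span methods | at least $d\kappa^{1-o(1)}$ |

### 1.1 Our contributions

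- We determine the randomized complexity of the Search Oracle with polylogarithmic blocks. It is $\tilde\Theta(d\kappa)$ for every number of blocks $n\ge2$ (Theorem 4.1).
- The bound holds when the number of queries exceeds every polynomial in the dimension. It therefore excludes any analogue of the ellipsoid method for this oracle (Corollary 4.2).
- For $k=1$ we construct convex functions whose coordinate minimizers form a linear map with complex spectrum (Theorem 5.1). It follows that no tuning of the momentum coefficients can repair the method of [1] (Theorem 5.2).

### 1.2 Main assumptions and notations

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector and $t_+=\max\{t,0\}$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. Methods start at $x_0=0$, and $F_0=f(x_0)-f^*$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.1.** The function $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

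Such functions satisfy the assumptions of [1] with $L_i=L$. An *algorithm* knows $L$ and $\mu$. Its queries and output are arbitrary measurable functions of a random seed and of the earlier answers. Queries may be unbounded, and answers are exact.

### 1.3 Paper organization

Section 2 reviews related work. Section 3 treats the two methods of [1]. Section 4 states the main theorem, and Section 5 covers single coordinates. Sections 6 and 7 discuss limitations and conclude. The proofs are in the Appendix.

## 2 Related Works

**Algorithms with the Order Oracle.** Zhang and Li [2] recover gradient directions from comparisons and obtain a cutting-plane method. Richtárik and Mahran [3] and Lobanov [4] obtain accelerated rates. All three compare points that differ along general directions, so our bounds do not apply to them. The lower bounds of Dorn et al. [5] for exact function values are at most of order $d\min\{d,\sqrt\kappa\}$ at constant accuracy.

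**Coordinate and alternating minimization.** Nesterov [6] analysed random coordinate descent. Accelerated coordinate methods [7, 8] and accelerated alternating minimization [9, 10] drive their momentum with derivatives. Arjevani and Shamir [11] use polynomial approximation to prove lower bounds of accelerated order for oblivious methods with exact coordinate steps. Vasin and Gasnikov [12] use potential theory to exclude acceleration of span methods under adversarial relative gradient errors. Section 5 uses these two techniques. Our oracle is exact, however, so the distortion of the gradient has to come from the convex function itself.

**Tools.** Section 4 borrows the following ideas:

- maxima of affine functions with decreasing offsets, from Nemirovski and Yudin [13];
- random directions that are uncovered in stages, from Woodworth and Srebro [14];
- the dyadic decomposition used in the binary tree mechanism [15];
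- coherence arguments from sparse recovery [16, 17].

Long hidden paths in low dimension are a known source of hardness for fixed points [18] and non-convex local search [19]. Here the path is placed inside a convex function, and its length is nearly equal to the condition number.

## 3 Non-Accelerated Methods

The block version of OrderRCD [1] sets $x_{t+1}=P_{i_t}(x_t)$ with $i_t$ uniform. A search decreases $f$ at least as much as a block gradient step. The standard analysis [1, 6] therefore gives
$$\mathbb E f(x_N)-f^*\le\Big(1-\frac1{n\kappa}\Big)^N F_0.\tag{3}$$
OrderACDM [1, Algorithm 2] also turns out to be non-accelerated.

**Proposition 3.1.** *Let $0<\mu<1$ and $f(u,v)=\frac12(u^2+v^2)-(1-\mu)uv$. Started at $(1,1)$, OrderACDM with exact searches satisfies*
$$f(x_N)-f^*\ge(1-\mu)^{2N}F_0$$
*for every sequence of coordinates.*

On this instance [1, Theorem 4.1] asserts the upper bound $(1-\sqrt\mu/2)^NF_0$. The two bounds are incompatible for small $\mu$. Appendix B gives the proof and locates the error in [1].

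## 4 Lower Bound for All Methods

**Theorem 4.1.** *There are absolute constants $c_0,C_0,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$, $n\ge2$ and $k\ge C_0\log^{11}\kappa$. Suppose that an algorithm makes at most*
$$c_0\,\frac{n\kappa}{\log^{14}\kappa}$$
*calls to the Search Oracle. Then there is a function satisfying Assumption 1.1 on which the output $\hat x$ has $f(\hat x)-f^*>F_0/20$ with probability at least $3/4$.*

By (3), $O(n\kappa)$ calls suffice. The complexity is thus $\tilde\Theta(n\kappa)$, which is $\tilde\Theta(d\kappa)$ for polylogarithmic blocks. Taking $n=2$ and $\log\kappa=(k/C_0)^{1/11}$ gives the following.

**Corollary 4.2.** *With two equal blocks in dimension $d$ and $\log\kappa=\Theta(d^{1/11})$, reducing the error by a factor of 20 requires $\exp(\Omega(d^{1/11}))$ searches.*

Polynomially many comparisons solve these same problems [2, 3]. Keeping only the outcomes of searches therefore costs a superpolynomial factor.

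**Idea of the proof.** For two blocks $x$ and $y$, the hard function is a regularized smooth maximum of $F(x,y)$ and $F(y,x)$, where
$$F(x,y)=V(x,y)+C\varphi(y).$$
We arrange that a search over $x$ ends at a point where $F(x,y)$ is the larger term. Its answer then depends only on $V$. The gradient of the potential $\varphi$, which a cutting-plane method would need, stays hidden.

We attach a random unit vector, called a *key*, to each dyadic subinterval of $\{1,\dots,H\}$, where $H=\kappa/\mathrm{polylog}\,\kappa$. There are far more keys than dimensions. The function $V$ is the value of a convex program that decodes $y$ as a sparse combination of keys and answers with keys only slightly later than those decoded. Sparsity prevents unseen keys from being decoded.

The dyadic structure makes both a descent step and a near-optimal point combinations of $O(\log H)$ keys. This is why $\kappa$ is nearly linear in $H$, whereas the classical chain of length $H$ has $\kappa\approx H^2$. The proof is in Appendix C.

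## 5 Single-Coordinate Search

We now take $k=1$. Fix $\nu\ge4$ and index $2\nu$ coordinates by $\mathbb Z_\nu\times\{+,-\}$. For $0<\lambda\le1/2$ and $0\le q\le1-\nu^{-2}$, define
$$(Ax)_{(i,\pm)}=(1-\lambda)\,x_{(i,\mp)}+\frac{\lambda q}2\big(x_{(i-1,+)}+x_{(i-1,-)}\big).\tag{4}$$

**Theorem 5.1.** *There is a constant $\Gamma\ge1$, depending only on $\nu$, with the following property. For all such $\lambda$ and $q$, some $1$-strongly convex, $(\Gamma/\lambda)$-smooth function $f$ with $0\le f(x)\le\Gamma\|x\|^2$ satisfies $(P_jx)_j=(Ax)_j$ for all $x$ and $j$.*

For a convex quadratic, the matrix of coordinate minimizers has real spectrum. By contrast, the matrix $I-A$ from (4) can have eigenvalues whose arguments approach $\pm\pi/2$. This defeats two classes of methods.

A **momentum scheme** keeps a list of points, initially containing $x_0$. In iteration $t$ it draws $i_t$ uniformly and independently. It then performs finitely many operations. Each operation appends either an affine combination of listed points or $P_{i_t}(v)$ for a listed point $v$. The operations, their coefficients and the choice of the output from the list may depend on $t,d,L,\mu$, but not on $f$ or on the draws. With $L_i=L$, this class contains OrderACDM and the one-search variant used in the experiments of [1].

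A **span method** uses $d$ searches per iteration to compute $\eta(x)=\sum_i(P_ix-x)$, and keeps
$$x_{t+1}\in x_0+\operatorname{span}\{\eta(x_0),\dots,\eta(x_t)\}.$$
Its coefficients may depend on $f$ in any way. This permits adaptive restarts, Anderson extrapolation of these steps, and exact minimization over the span.

**Theorem 5.2.** *For each $\gamma\in(0,1/2)$ there are constants $C_\gamma$ and $d_\gamma$ such that, for all $\kappa\ge4C_\gamma^2$ and all $N$, the bound*
$$\mathbb E f(x_N)-f^*\ge\frac1{C_\gamma}\Big(1-\frac{C_\gamma}{\kappa^{1-\gamma}}\Big)^{2N}F_0$$
*holds*

*(a) for each momentum scheme, on some $f$ satisfying Assumption 1.1 in dimension $d_\gamma$;*

*(b) for all span methods at once, on some $f$ satisfying Assumption 1.1 in dimension at most $d_\gamma((N+1)^2+1)$.*

Both theorems are proved in Appendix D.

## 6 Discussion

The results leave one case open. For $k=1$, the exact setting of [1], we exclude the two classes above but not arbitrary adaptive algorithms. The instances of Theorem 5.1 cannot do so, because an unrestricted algorithm can learn the matrix $A$.

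Theorem 4.1 covers all algorithms but needs polylogarithmic blocks. It concerns constant relative accuracy, and we have not optimized its logarithmic exponents.

## 7 Conclusion

Acceleration with the Order Oracle exists [3, 4], but exact searches over polylogarithmic blocks cannot produce it. Among all methods built from such searches, random block minimization is optimal up to logarithms. For single coordinates, neither momentum schemes nor span methods improve the exponent of $\kappa$.

---

# Appendix

## A Auxiliary Results

**Partial minimization.** Let $J(z;w)$ be jointly convex and continuous, with $w$ in a compact convex set. If every $J(\cdot;w)$ is $G$-Lipschitz and $\Lambda$-smooth, then so is $\min_wJ(\cdot;w)$. Indeed, this function is convex, and fixing an optimal $w$ gives the required quadratic upper bound at each point.

**Random directions.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$. For a unit vector $w$, a subspace $E$ of dimension $j$, and $t>0$,
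$$\Pr(\langle w,\xi\rangle\ge t)\le e^{-kt^2/2},\qquad \Pr(\|\mathrm{Proj}_E\,\xi\|\ge t)\le5^je^{-kt^2/8}.\tag{5}$$
The first inequality is the standard bound on spherical caps. The second follows from it by taking a $1/2$-net of the unit sphere of $E$.

**Smooth maximum.** Let $\operatorname{smax}(u,v)=\frac{u+v}2+\chi(u-v)$, where $\chi(t)=|t|/2$ for $|t|\ge1$ and $\chi(t)=(1+t^2)/4$ otherwise. This function is convex and nondecreasing in each argument. It lies between $\max\{u,v\}$ and $\max\{u,v\}+1/4$, and it equals $u$ when $u\ge v+1$.

If $F_1,F_2$ are convex, $G$-Lipschitz and $\Lambda$-smooth, then $\operatorname{smax}(F_1,F_2)$ is convex and $(\Lambda+2G^2)$-smooth. Indeed, its gradient is $w\nabla F_1+(1-w)\nabla F_2$ with a $G$-Lipschitz weight $w\in[0,1]$.

Appendix D needs a homogeneous version. Call $F$ *2-homogeneous* if $F(tx)=t^2F(x)$ for all real $t$.

**Lemma A.1.** *Let $0<\delta\le1$. Let $F_j$, $j\in S$, be finitely many 2-homogeneous, $\mu$-strongly convex, $\Lambda$-smooth functions with $\|\nabla F_j\|^2\le8F_j$. Put $f=M((F_j)_{j\in S})$, where*
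$$M(a)=\inf_{t>0}\Big[t+\frac1{2\delta t}\sum_j(a_j-t)_+^2\Big].$$
*Then $f$ is 2-homogeneous, $(\mu/2)$-strongly convex and $(\Lambda+16|S|/\delta)$-smooth, and $f\le\max_jF_j$. For $x\ne0$ we have $\nabla f(x)=\sum_jw_j\nabla F_j(x)$, where $w_j=0$ whenever $F_j(x)\le(1-\delta)\max_lF_l(x)$.*

*Proof.* The bracket is jointly convex and positively homogeneous in $(a,t)$, so $M$ is convex and positively homogeneous. Fix $x\ne0$ and put $a_j=F_j(x)>0$. The choice $t=\max a$ gives $M(a)\le\max a$.

Now let $t$ be optimal and put $w_j=(a_j-t)_+/(\delta t)$. Stationarity in $t$ reads $\sum w_j+\frac\delta2\sum w_j^2=1$. Hence $\frac12\le\sum w_j\le1$ and $\max a\le(1+\delta)t$. In particular $t\ge(1-\delta)\max a$, which gives the claim about vanishing weights.

Keeping $t$ fixed yields $M(a+b)\le M(a)+\langle w,b\rangle+\|b\|^2/(2\delta t)$. By convexity, $\nabla M(a)=w$. The inequality $f(x')\ge f(x)+\sum w_j(F_j(x')-F_j(x))$ then gives strong convexity. The upper bound on $M$ gives
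$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac12L'\|u\|^2+o(\|u\|^2),\qquad L'=\Lambda+16|S|/\delta.$$
The function $f$ is $C^1$, including at $0$. The last inequality therefore makes $f-\frac{L'}2\|\cdot\|^2$ concave on every line, which proves smoothness. ∎

## B Proof of Proposition 3.1

In [1, Algorithm 2], the point $y_t$ is a convex combination of $x_t$ and $z_t$, and $x_{t+1}=P_{i_t}(y_t)$. Line 8 adds a multiple of $e_{i_t}$ to $(1-\beta_t)z_t+\beta_ty_t$, where $0<\beta_t<1$. Lines 9 and 10 then minimize along the same coordinate, which erases the added term. Thus
$$z_{t+1}=P_{i_t}\big((1-\beta_t)z_t+\beta_ty_t\big).$$
On our instance, a search replaces one coordinate by $1-\mu$ times the other. By induction, all coordinates of $x_t$ and $z_t$ are at least $(1-\mu)^t$. Hence $f(x_N)\ge\frac\mu2\|x_N\|^2\ge\mu(1-\mu)^{2N}$, while $F_0=\mu$ and $f^*=0$. ∎

The proof in [1, Appendix E] merges two brackets with coefficients $2/\mu_{1-\alpha}$ and $2/L_{1-\alpha}$ under one coefficient. The brackets have opposite signs, so that step is invalid.

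## C Proof of Theorem 4.1

### C.1 The construction

Let $m$ be a sufficiently large integer, and set
$$H=2^{m-1},\quad K=11m^2,\quad C=80mK,\quad \vartheta=\frac{K}{3mC}=\frac1{240m^2},$$
$$s=\frac2{\vartheta^2},\qquad \iota=\frac1{2ms},\qquad \mu_0=\frac1{16msH}.$$

**The tree.** Let $\mathcal V$ be the set of the $2H-1$ dyadic subintervals of $\{1,\dots,H\}$, and let $\mathcal V_t=\{v\in\mathcal V:\min v\le t\}$. Each $t\in\{1,\dots,H\}$ lies in exactly $m$ intervals. Let $p_t\in\{0,1\}^{\mathcal V}$ be their indicator vector.

For $0\le\tau\le H$, fix a partition $\mathcal C(\tau)$ of $\{\tau+1,\dots,H\}$ into at most $m$ dyadic intervals. For $a\in[0,H]^{\mathcal V}$, define
$$\ell(a)=\max_{0\le\tau\le H}\Big(-\tau-\sum_{v\in\mathcal C(\tau)}a_v\Big),\qquad R_j(a)=\sum_{v:\,\min v\ge j}a_v.$$
The function $\ell$ is convex and takes values in $[-H,0]$. It is $1$-Lipschitz in $\|\cdot\|_1$ and $m$-Lipschitz in $\|\cdot\|_\infty$. Moreover,
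$$\ell(Hp_H)=-H,\qquad \ell(a)\ge-t\quad\text{if }\operatorname{supp}a\subseteq\mathcal V_t.\tag{6}$$

Let $\mathcal W$ be the compact convex set of pairs $a,b\in[0,H]^{\mathcal V}$ that satisfy
$$R_{j+11m}(b)\le K\,R_j(a)\qquad\text{for all }j\ge1.\tag{7}$$
It contains every pair $(a,a)$. If $(a,b)\in\mathcal W$ and $\operatorname{supp}a\subseteq\mathcal V_t$, then $\operatorname{supp}b\subseteq\mathcal V_{t+11m}$.

**The function.** Draw keys $\xi_v$, $v\in\mathcal V$, independently and uniformly from the unit sphere of $\mathbb R^k$. Write $\Xi a=\sum_va_v\xi_v$, so that $\|\Xi a\|\le\|a\|_1$. Let $h(r)=\sqrt{1+\|r\|^2}-1$. This function is convex, $1$-Lipschitz and $1$-smooth, and $h(r)\ge\|r\|-1$. For $x,y\in\mathbb R^k$, define
$$J(x,y;a,b)=3mC\,h(y-\Xi a)+4K\|a\|_1+h(x-\Xi b)+\ell(b)+\frac{\|b-a\|_1}{4m},$$
$$V(x,y)=\min_{(a,b)\in\mathcal W}J(x,y;a,b),$$
$$\varphi(y)=\min_{a\in[0,H]^{\mathcal V}}\Big[2m\,h(y-\Xi a)+\frac{\|a\|_1}s+\ell(a)\Big].$$
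Finally, put $F(x,y)=V(x,y)+C\varphi(y)$ and
$$g(x,y)=\operatorname{smax}\big(F(x,y),F(y,x)\big)+\frac{\mu_0}2\big(\|x\|^2+\|y\|^2\big).$$

By Appendix A, $F$ is convex, $6mC$-Lipschitz and $5mC$-smooth. Hence, for every choice of keys, $g$ is $\mu_0$-strongly convex and $O(m^8)$-smooth. Its condition number is at most $C_1m^{13}H$ for an absolute constant $C_1\ge1$. Since $g$ is symmetric, it suffices to study searches over $x$.

We have $g\ge-(C+1)H$ and $g(0,0)\le1/4$. At $z=\Xi(Hp_H)$, the choice $a=b=Hp_H$ gives
$$g(z,z)\le4KmH-H+C\Big(\frac{mH}s-H\Big)+\frac14+\mu_0m^2H^2\le-0.9\,CH.$$
Therefore
$$g^*\le-0.9\,CH,\qquad g(0,0)-g^*\le2CH.\tag{8}$$

### C.2 What a search reveals

Call the keys *incoherent* if $|\langle\xi_u,\xi_v\rangle|\le\iota$ for all $u\ne v$. We assume this throughout the subsection.

Call a vector $y$ *$t$-blind* if, for all $u\notin\mathcal V_t$ and all $S\subseteq\mathcal V_t$ with $|S|\le s$, the projection of $\xi_u$ onto $\operatorname{span}(\{y\}\cup\{\xi_v:v\in S\})$ has norm at most $\vartheta/2$.

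**Lemma C.1.** *If $a\in[0,H]^{\mathcal V}$ has at most $s$ nonzero entries, then for every $y$,*
$$\varphi(y)\ge\ell(a)+\frac{\|a\|_1}s-2m\,h(y-\Xi a)-4m.$$

*Proof.* Let $a'$ attain the minimum in $\varphi(y)$, and put $e=a'-a$. Sparsity gives $\|a'\|_1-\|a\|_1\ge\|e\|_1-2s\|e\|_\infty$. Incoherence gives $\|e\|_\infty\le\|\Xi e\|+\iota\|e\|_1$. Since $m+2\le2m$ and $2m\iota=1/s$,
$$\frac{\|a'\|_1-\|a\|_1}s+\ell(a')-\ell(a)\ge\frac{\|e\|_1}s-2m\|e\|_\infty\ge-2m\|\Xi e\|.$$
Now use $\|\Xi e\|\le h(y-\Xi a')+h(y-\Xi a)+2$. ∎

For a fixed $y$, consider the program
$$\min_{x\in\mathbb R^k,\ (a,b)\in\mathcal W}\ J(x,y;a,b)+\frac{\mu_0}2\|x\|^2.\tag{9}$$
Its optimal $x$ is unique by strong convexity.

**Lemma C.2.** *In every solution $(x,a,b)$ of (9), the vector $a$ has at most $s$ nonzero entries. If $y$ is $t$-blind, then $\operatorname{supp}a\subseteq\mathcal V_t$.*

*Proof.* Put $r=y-\Xi a$, and let $a_v>0$. Decrease $a_v$ by a small $\delta>0$. Remove mass $\min\{K\delta,\|b\|_1\}$ from $b$, taking it first from the intervals with the largest left endpoints. Each $R_j(b)$ becomes $(R_j(b)-K\delta)_+$, so (7) still holds.

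The last three terms of $J$ grow by at most $3K\delta$, and the second term falls by $4K\delta$. Optimality therefore forces $3mC\langle\nabla h(r),\xi_v\rangle\ge K$. That is,
$$\langle r,\xi_v\rangle\ge\vartheta\sqrt{1+\|r\|^2}\qquad\text{for all }v\in\operatorname{supp}a.\tag{10}$$
If the support has $j$ elements, summing (10) gives $j\vartheta\le\|\sum_v\xi_v\|\le\sqrt{j+j^2\iota}$. Since $\iota\le\vartheta^2/2$, we obtain $j\le s$.

Now let $y$ be $t$-blind. Let $a'$ be the part of $a$ outside $\mathcal V_t$, and suppose that $\beta=\|a'\|_1>0$. Put $z=\Xi a'$. Then
$$\|z\|^2\ge\beta^2(1/s-\iota)\ge\beta^2\vartheta^2/4.$$
The vector $r+z$ lies in the span of $y$ and at most $s$ keys from $\mathcal V_t$. Blindness gives
$$\langle r,z\rangle=\langle r+z,z\rangle-\|z\|^2\le\frac{\beta\vartheta}2\big(\|r\|+\|z\|\big)-\|z\|^2\le\frac{\beta\vartheta}2\|r\|.$$
But (10) gives $\langle r,z\rangle\ge\beta\vartheta\sqrt{1+\|r\|^2}$, a contradiction. ∎

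**Lemma C.3.** *Let $y$ be $t$-blind with $t\le H/4$. Let $(x,a,b)$ solve (9), and put $\Delta=\|b-a\|_1$. Then*
$$\ell(a)-\ell(b)\ge6m+\frac\Delta{8m},\qquad h(x-\Xi b)\le\frac1{64m^2}.$$

*Proof.* By Lemma C.2 and (6), the number $q=-\ell(a)$ lies in $[0,H/4]$. Put $t'=\lceil q\rceil+10m\le H$, and define entrywise
$$b^\circ=\min\{a+10m\,p_{t'},\,H\}.$$

*First, $\ell(b^\circ)\le-q-10m$.* For $\tau\ge t'$, the $\tau$-th term of $\ell(b^\circ)$ is at most $-t'$. For $\tau<t'$, one interval of $\mathcal C(\tau)$ contains $t'$. Its entry has either grown by $10m$ or reached $H$, and no entry has decreased.

*Second, $(a,b^\circ)\in\mathcal W$.* If $j+11m>t'$, then $R_{j+11m}(b^\circ)=R_{j+11m}(a)\le R_j(a)$. Otherwise $j<q$. The term $\tau=j-1$ of $\ell(a)$ then shows that $R_j(a)\ge q-j+1\ge1$. Hence $R_{j+11m}(b^\circ)\le R_j(a)+10m^2\le KR_j(a)$.

We now compare $b$ with $b^\circ$. Let $\psi(w)=\min_{x'}[h(x'-w)+\frac{\mu_0}2\|x'\|^2]$. The minimizer $x'$ lies on the segment $[0,w]$, and $\nabla\psi(w)=\mu_0x'$. Since $\|\Xi b^\circ\|\le(s+m)H\le2sH$, convexity gives
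$$\psi(\Xi b^\circ)-\psi(\Xi b)\le2\mu_0sH\,\|b-b^\circ\|_1\le\frac{\Delta+10m^2}{8m}.$$
Optimality of $b$ for the given $a$ yields
$$\psi(\Xi b)+\ell(b)+\frac\Delta{4m}\le\psi(\Xi b^\circ)+\ell(a)-10m+\frac{10m^2}{4m}.$$
Together these prove the first claim.

The first claim implies $\Delta\le8mH$, so $\|x\|\le\|\Xi b\|\le2sH$. Thus $\zeta=\|\nabla h(x-\Xi b)\|=\mu_0\|x\|\le1/(8m)$. Finally, $h(x-\Xi b)=(1-\zeta^2)^{-1/2}-1\le\zeta^2$. ∎

**Lemma C.4.** *Let $y$ be $t$-blind with $t\le H/4$. Then the optimal $x$ of (9) is the minimizer of $g(\cdot,y)$, and $g(x,y)\ge g^*+CH/2$.*

*Proof.* Keep the notation above, and put $r=y-\Xi a$ and $\theta=4K+C/s$. We have $V(x,y)=J(x,y;a,b)$, so Lemma C.1 gives
$$F(x,y)\ge mC\,h(r)+\theta\|a\|_1+\ell(b)+C\ell(a)-4mC.\tag{11}$$
To bound $F(y,x)$, use the pair $(b,b)$ in $V(y,x)$ and the vector $b$ in $\varphi(x)$. Since $h(y-\Xi b)\le h(r)+\Delta$,
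$$F(y,x)\le5mC\,h(x-\Xi b)+\theta(\|a\|_1+\Delta)+h(r)+\Delta+\ell(b)+C\ell(b).$$
The parameters satisfy $\theta+1\le C/(8m)$. Subtracting and applying Lemma C.3, we get
$$F(x,y)-F(y,x)\ge C\Big(6m+\frac\Delta{8m}\Big)-(\theta+1)\Delta-4mC-C>1.$$
Near $x$, the function $g(\cdot,y)$ therefore equals $V(\cdot,y)+\frac{\mu_0}2\|\cdot\|^2$ plus a constant. So $x$ is a local minimizer of $g(\cdot,y)$, and by convexity a global one.

By (6) and (11), $g(x,y)\ge-H-CH/4-4mC\ge-0.4\,CH$ for large $m$. Now apply (8). ∎

### C.3 Two blocks

Fix a deterministic algorithm and put $Q=\lfloor H/(44m)\rfloor$. Let $B_t(y)$ be the optimal $x$ of (9) under the extra constraint $\operatorname{supp}a\subseteq\mathcal V_t$. By (7), it depends only on $y$ and on the keys in $\mathcal V_{t+11m}$.

Consider a *truncated run*, in which call number $i=0,\dots,Q-1$ is answered by $B_{11mi}(y_i)$. Here $y_i$ is the block held fixed in that call. If the algorithm stops after $i\le Q$ calls, let $y_i$ be the second block of its output. By induction, $y_i$ depends only on the keys in $\mathcal V_{11mi}$, so it is independent of all other keys.

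Call the keys *good* if they are incoherent and each $y_i$ that occurs is $11mi$-blind. By (5) and a union bound, the keys fail to be good with probability at most
$$4H^2e^{-k\iota^2/2}+(Q+1)(10H)^{s+1}e^{-k\vartheta^2/32}.$$
We have $\log H\le m$, $\iota^{-2}=O(m^{10})$ and $s\vartheta^{-2}=O(m^8)$. The probability is therefore at most $1/16$ when $k\ge C_2m^{11}$, for an absolute constant $C_2$.

For good keys, Lemmas C.2 and C.4 show that each truncated answer equals the true answer. The two runs then coincide for the first $Q$ calls. By Lemma C.4, an algorithm that stops within $Q$ calls has error at least $CH/2$.

### C.4 Any number of blocks

Group the blocks into $P=\lfloor n/2\rfloor$ pairs. Let $f$ be the sum of independent copies of $g$ on these pairs, plus $\frac{\mu_0}2\|\cdot\|^2$ on a leftover block if there is one. By (8), $F_0\le2PCH$.

Fix one pair, and condition on the algorithm's seed and on the keys of all other pairs. The algorithm then acts on this pair as a deterministic two-block algorithm. So the pair fails to be good with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ fewer than $P/4$ pairs fail to be good.

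Suppose that the algorithm makes at most $PQ/2$ calls in total. Then at least $P/2$ pairs receive at most $Q$ calls each. On the event above, more than $P/4$ of these pairs are good, so
$$f(\hat x)-f^*>\frac{PCH}8\ge\frac{F_0}{16}.$$
By averaging, some fixed choice of keys gives this conclusion with probability at least $3/4$ over the seed.

Finally, take the largest $m$ with $C_1m^{13}2^{m-1}\le\kappa$, and multiply $f$ by $\mu/\mu_0$. Then Assumption 1.1 holds, $m=O(\log\kappa)$, and $PQ/2=\Omega(n\kappa/\log^{14}\kappa)$. ∎

## D Proofs for Single-Coordinate Search

### D.1 Proof of Theorem 5.1

Put $\sigma=\nu^{-2}$, $c=\sigma/256$ and $\delta=\lambda\sigma/16$. The matrix $A$ is nonnegative, has zero diagonal, and has row sums below $1$. Write $A_S$ for its principal submatrix on a set $S$ of coordinates.

We define functions $f_S$ on $\mathbb R^S$ recursively, starting from $f_\emptyset=0$. For $j\in S$ and $S'=S\setminus\{j\}$, put
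$$u^j=(I-A_{S'})^{-1}A_{S',j},\qquad \Pi_jx=x_{S'}-x_ju^j,\qquad F_j(x)=x_j^2+c\,f_{S'}(\Pi_jx).$$
Let $f_S=M((F_j)_{j\in S})$, with $M$ as in Lemma A.1. We prove three statements by induction on $|S|$.

1. The function $f_S$ is 2-homogeneous, and $f_S(x)\le2\|x\|_\infty^2$.
2. It is $\Omega_\nu(1)$-strongly convex and $O_\nu(1/\lambda)$-smooth.
3. We have $\partial_jf_S(x)=0$ whenever $x_j=(A_Sx)_j$.

*Statements 1 and 2.* The matrix $(I-A_{S'})^{-1}$ is nonnegative, and $(I-A_{S'})\mathbf 1\ge A_{S',j}$. Hence $u^j\in[0,1]^{S'}$ and $\|\Pi_jx\|_\infty\le2\|x\|_\infty$. It follows that $F_j(x)\le(1+8c)\|x\|_\infty^2\le2\|x\|_\infty^2$.

The square root of a convex 2-homogeneous function is a seminorm. So $\sqrt{F_j}$ is $\sqrt2$-Lipschitz, and $\|\nabla F_j\|^2\le8F_j$. The map $x\mapsto(x_j,\Pi_jx)$ and its inverse have norms $O_\nu(1)$. Lemma A.1 now gives both statements.

*Statement 3.* Let $x\ne0$ satisfy $x_j=(A_Sx)_j$. For $l\ne j$ we have
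$$(I-A_{S\setminus\{l\}})\,\Pi_lx=\big((I-A_S)x\big)_{S\setminus\{l\}}.$$
By induction, $\partial_jF_l(x)=0$. By Lemma A.1, it remains to show that
$$F_j(x)\le(1-\delta)\max_lF_l(x).\tag{12}$$

Normalize $\|x\|_\infty=1$, so that $\max_lF_l(x)\ge1$. If $j=(i,\pm)$, let $j'=(i,\mp)$, and put $x_{j'}=0$ if $j'\notin S$. Then $x_j=(1-\lambda)x_{j'}+\lambda v$ with $|v|\le1-\sigma$.

If $|x_{j'}|\le1-\sigma/2$, then also $|x_j|\le1-\sigma/2$. In this case $F_j(x)\le1-\sigma/2+8c\le1-\delta$, which gives (12).

Otherwise $j'\in S$ and $|x_{j'}|-|x_j|\ge\lambda\sigma/2$, so $x_{j'}^2-x_j^2\ge\lambda\sigma/4$. Let $x'$ be $x$ with coordinates $j$ and $j'$ exchanged. This exchange preserves $A$ and $S$, and $M$ is symmetric in its arguments. Hence $F_{j'}(x)=F_j(x')$.

We have $\|x-x'\|_\infty\le2\lambda$, and $\sqrt{f_{S'}\circ\Pi_j}$ is a seminorm bounded by $\sqrt8\,\|\cdot\|_\infty$. Thus $|f_{S'}(\Pi_jx)-f_{S'}(\Pi_jx')|\le32\lambda$. It follows that
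$$F_{j'}(x)-F_j(x)\ge\frac{\lambda\sigma}4-32c\lambda=2\delta\ge\delta F_{j'}(x),$$
which gives (12).

Take $S$ to be the set of all coordinates, and rescale $f_S$ to be $1$-strongly convex. Since $A$ has zero diagonal, statement 3 identifies $(Ax)_j$ as the minimizer along coordinate $j$. ∎

### D.2 Proof of Theorem 5.2

**The spectrum.** Put $B=I-A$. On vectors with $x_{(i,+)}=x_{(i,-)}$ for all $i$, the matrix $B$ acts as $\lambda(I-qZ)$, where $Z$ is the cyclic shift. Let $E$ be the plane of such vectors spanned by $\cos(2\pi i/\nu)$ and $\sin(2\pi i/\nu)$. For every real polynomial $p$ and every $u\in E$,
$$\|p(B)u\|=|p(z)|\,\|u\|,\qquad z=\lambda\big(1-qe^{\pm2\pi\mathrm i/\nu}\big).\tag{13}$$

**A polynomial inequality.** Let $\alpha=1/(1-\gamma)\in(1,2)$ and $\omega=(1-\alpha/2)\pi<\pi/2$. Choose $\nu\ge4$ with
$$\big|\arg\big(1-(1-\nu^{-2})e^{2\pi\mathrm i/\nu}\big)\big|\ge\omega.$$
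This is possible because the left side tends to $\pi/2$. Put $d_\gamma=2\nu$ and $C_\gamma=6\nu\Gamma$. Also put $\rho=(C_\gamma/\kappa)^{1-\gamma}$ and $w_0=1/(1-\rho)$. Note that $\rho\le C_\gamma\kappa^{\gamma-1}\le1/2$.

For $|w|\ge1$, define with the principal branch
$$\Psi(w)=w(1-1/w)^\alpha,\qquad z(w)=\frac{\Psi(w_0)-\Psi(w)}{3\nu}.$$
For $w=e^{\mathrm it}$ with $0<t<2\pi$, the number $-\Psi(w)$ has modulus at most $4$ and argument $(1-\alpha/2)(t-\pi)$. Also $\rho^\alpha\le\Psi(w_0)\le1$. On the unit circle we therefore have
$$|\arg z(w)|\le\omega,\qquad \frac{\rho^\alpha}{3\nu}\le|z(w)|\le\frac5{3\nu}.$$
For $q\in[0,1]$ we have $4/\nu\le|1-qe^{2\pi\mathrm i/\nu}|\le2$. Hence each such $z(w)$ has the form (13) with $0\le q\le1-\nu^{-2}$ and $\Gamma/\kappa\le\lambda\le1/2$. Let $f_w$ be the corresponding function from Theorem 5.1. It is $1$-strongly convex and $\kappa$-smooth. By rescaling, we may assume $\mu=1$.

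Let $p$ be a real polynomial of degree at most $N$ with $p(0)=1$. The function $p(z(w))/w^N$ is holomorphic for $|w|>1$, including at infinity, and is continuous up to the circle. Its value at $w_0$ is $(1-\rho)^N$. Let $\varpi$ be the harmonic measure on the circle seen from $w_0$. The Poisson formula and Jensen's inequality give
$$\int|p(z(w))|^2\,d\varpi(w)\ge(1-\rho)^{2N}.\tag{14}$$

**Proof of (a).** On $f=f_w(\cdot-x^*)$, the search $P_i$ maps the error $v=x-x^*$ to $v-e_ie_i^\top Bv$. Consider an iteration that draws the index $i$. Since $B_{ii}=1$, every error created in this iteration has the form $v-e_ie_i^\top Bv'$. Here $v$ is a fixed affine combination of the errors listed before the iteration, and $v'$ is a fixed linear combination of them. Averaging over $i$ gives $v-Bv'/d$.

By induction, $\mathbb E x_N-x^*=p(B)(x_0-x^*)$. The real polynomial $p$ has degree at most $N$, satisfies $p(0)=1$, and depends only on the scheme. By (14), some $w$ on the circle has $|p(z(w))|\ge(1-\rho)^N$.

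Take this $w$, and let $x^*$ be a unit vector in $E$. Then $F_0\le\Gamma$, while
$$\mathbb E f(x_N)-f^*\ge\tfrac12\|\mathbb E x_N-x^*\|^2\ge\tfrac12(1-\rho)^{2N}.$$

**Proof of (b).** For a real polynomial $p$ of degree at most $N$, the integral in (14) depends on $\varpi$ only through the moments $\int\operatorname{Re}(z^j\bar z^{\,l})\,d\varpi$ with $0\le j,l\le N$. By Carathéodory's theorem, some probability measure with at most $(N+1)^2+1$ atoms has the same moments. Denote its atoms by $w_i$ and their weights by $\varpi_i$.

Let $f$ be the direct sum of the functions $f_{w_i}(\cdot-x_i^*)$, where $x_i^*\in E$ and $\|x_i^*\|^2=\varpi_i$. Then $F_0\le\Gamma$. Also $\eta(x)=-B(x-x^*)$, where $B$ is now block diagonal.

Every span method therefore has $x_N-x^*=p(B)(x_0-x^*)$ for some real polynomial $p$ of degree at most $N$ with $p(0)=1$. Whatever this polynomial is, (13) and (14) give
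$$f(x_N)-f^*\ge\frac12\sum_i\varpi_i\,|p(z(w_i))|^2\ge\frac12(1-\rho)^{2N}.$$
In both parts, the stated bound follows from $C_\gamma\ge2\Gamma$ and $\rho\le C_\gamma\kappa^{\gamma-1}$. ∎
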